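# Tight Finite-Time Frequentist Regret Bounds for Lazy Multi-Agent Thompson Sampling on Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-agent multi-armed bandit, $m$ agents with $K$ arms each form $\rho$ overlapping groups of size at most $d$, and a joint arm earns one independent local reward per group. Jin, Hsu, Chang and Xu (2024) bounded the worst-case regret of their Thompson sampling algorithm $\epsilon$-MATS by a quantity exponential in $\rho$. We analyze a lazy version that refreshes its empirical means only at the ends of doubling epochs. It still samples the local arms independently and solves one maximization per round. Apart from an additive term logarithmic in the horizon $T$, its regret is $O(\epsilon^{-1}\sqrt{K^dT\log K}\sum_i\sqrt{\deg(i)})$, where $\deg(i)$ counts the groups containing agent $i$. For fixed $K$, $d$ and $\epsilon$, this is minimax optimal up to a constant on every hypergraph. It can be polynomially smaller than the optimal rate for general semi-bandits. On large complete hypergraphs we prove that the dependence on $K$ is also optimal, including the factor $\sqrt{\log K}$.

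## 1 Introduction

A bandit learner repeatedly chooses an arm and sees only the reward of that choice. Its regret $R_T$ is the expected reward it loses over $T$ rounds by not knowing the best arm in advance.

In the multi-agent multi-armed bandit (MAMAB) problem, each of $m$ agents picks one of $K$ arms, so there are $K^m$ joint arms. Learning is feasible because the reward is a sum of $\rho$ observed local rewards, each depending on one small group of agents. The number of unknown means is then the number $A_{\rm loc}$ of local arms.

Multi-agent Thompson sampling (MATS) draws an independent sample for each local arm and plays the joint arm with the largest total. Verstraeten et al. (2020) introduced it and bounded its Bayesian regret. Jin et al. (2024) proposed $\epsilon$-MATS, which draws each sample only with probability $\epsilon$, and proved the frequentist bound

$$R_T\le C\Delta_{\max}+C\rho\sqrt{\big((C/\epsilon)^\rho+A_{\rm loc}\big)T}\,\log(TA_{\rm loc}),\tag{1}$$

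where $\Delta_{\max}$ is the largest gap. Their lower bound for arbitrary policies is $\Omega(\sqrt{A_{\rm loc}T/\rho})$. They also gave an instance on which unmodified MATS has regret exponential in $\rho$.

MAMAB is a combinatorial semi-bandit, and that literature gives better bounds than (1). The table lists leading terms. The three rows after the first assume bounded rewards but allow dependence between groups.

| Algorithm | Worst-case regret | Complete graph, $K=2$ |
|---|---|---|
| $\epsilon$-MATS (Jin et al. 2024) | (1) | $2^{O(m^2)}\sqrt T\log T$ |
| Independent Gaussian samples (Huang et al. 2026) | $\rho\sqrt{A_{\rm loc}T}\log T$ | $m^3\sqrt T\log T$ |
| One shared Gaussian sample (Huang et al. 2026) | $\sqrt{\rho A_{\rm loc}T}\log T$ | $m^2\sqrt T\log T$ |
| Mirror descent (Audibert et al. 2014) | $\sqrt{\rho A_{\rm loc}T}$ | $m^2\sqrt T$ |
| Experimental design (Wagenmaker et al. 2021) | $\sqrt{mA_{\rm loc}T\log K}\,\mathrm{polylog}\,T$ | $m^{3/2}\sqrt T\,\mathrm{polylog}\,T$ |
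| **This paper**, fixed $\epsilon$ | $\Phi\sqrt T$, see Lemma 2.1 | $m^{3/2}\sqrt T$, optimal |

The closest result is that of Wagenmaker et al. (2021). They solve an experimental design problem in each phase. Their bound involves a Gaussian width, which the table replaces by their general estimate of it, together with powers of $\log T$.

Two difficulties stand between Thompson sampling and the optimal rate. First, pull counts depend on past rewards, so the errors of the $\rho$ local means in a joint arm need not cancel. Huang et al. (2026) compensate by inflating the sampling variance by $\rho\log t$, which provably makes the regret suboptimal. Second, both confidence events and sums of posterior variances introduce factors of $\log T$.

We address the first difficulty by freezing the means during each epoch. The estimation errors become conditionally independent, and the algorithm's own perturbation dominates them in convex order. We address the second with a telescoping inequality that charges a local arm only until its count has quadrupled.

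**Main contributions.**

- Lazy $\epsilon$-MATS has worst-case regret $O(\epsilon^{-1}\Phi\sqrt T)$ plus a logarithmic term, for an explicit hypergraph parameter $\Phi$ (Theorem 4.1). The leading term has no exponential dependence on $\rho$ and no factor of $\log T$.
- Using a deterministic index on some groups improves $\Phi$ to at most $\min\{\Phi,\sqrt{\rho A_{\rm loc}}\}$, still with one maximization per round (Theorem 4.2).
- We determine the minimax regret up to constants on every hypergraph when $K$ and $d$ are fixed. For fixed $d$ and arbitrary $K$, we do so on bounded-degree hypergraphs and on large complete hypergraphs (Corollary 4.5). The last case needs a new lower bound, which shows that a factor $\sqrt{\log K}$ is unavoidable (Theorem 4.4).

## 2 Preliminary and Background

The groups are nonempty sets $G_1,\dots,G_\rho\subseteq[m]$ of size at most $d$, with repetitions allowed. For $S\subseteq[m]$, let $\deg(S)$ count the groups containing $S$, and let $\deg(i)=\deg(\{i\})$.

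A *joint arm* is a vector $a\in[K]^m$, where $K\ge2$. Its restriction $a^e$ to $G_e$ is a *local arm*. The sets $\mathcal A^e$ of local arms of different groups are treated as disjoint, and $A_{\rm loc}=\sum_e|\mathcal A^e|$. We index local arms by $j$, write $j\in a$ if $j=a^e$ for some $e$, and set $\langle a,v\rangle=\sum_{j\in a}v_j$.

Pulling the joint arm $A_t$ in round $t$ reveals a reward for each $j\in A_t$. The rewards of $j$ follow a fixed distribution with mean $\mu_j$ and are 1-subgaussian: $\mathbb E\exp(\lambda(X-\mu_j))\le\exp(\lambda^2/2)$ for all $\lambda$. All rewards are independent, including those of different groups in one round. This is the model of Jin et al. (2024), in which the global reward is $\sqrt\rho$-subgaussian.

Let $a^*$ be an optimal joint arm, and define

$$\Delta_a=\langle a^*,\mu\rangle-\langle a,\mu\rangle,\qquad \Delta_j=\min_{a\ni j}\Delta_a,\qquad \Delta_{\max}=\max_a\Delta_a,\qquad R_T=\mathbb E\sum_{t=1}^T\Delta_{A_t}.$$

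The letter $C$ denotes universal constants.

For $F\subseteq[\rho]$, let $m(F)=|\bigcup_{e\in F}G_e|$ and $A(F)=\sum_{e\in F}|\mathcal A^e|$. For $E\subseteq[\rho]$, define

$$\Phi(E)=\min_{\mathcal P}\sum_{F\in\mathcal P}\sqrt{m(F)A(F)\log K},$$

where $\mathcal P$ ranges over partitions of $E$. Write $\Phi=\Phi([\rho])$.

**Lemma 2.1.** *For every hypergraph,*

$$\Phi\le\min\Big\{\sqrt{mA_{\rm loc}\log K},\ \ \sqrt{d\rho A_{\rm loc}\log K},\ \ 5\sqrt{K^d\log K}\sum_{i=1}^m\sqrt{\deg(i)}\Big\}.$$

## 3 The Lazy $\epsilon$-Exploring Multi-Agent Thompson Sampling Algorithm

Algorithm 1 keeps the sampling and selection steps of $\epsilon$-MATS and changes the update schedule. It uses a *cover*, meaning a list of $\tau$ joint arms that together contain every local arm. It needs neither the horizon nor the partition defining $\Phi$.

> **Algorithm 1: Lazy $\epsilon$-MATS**
>
> **Input:** $\epsilon\in(0,1]$, $c>0$, and a cover.
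>
> For epochs $k=0,1,2,\dots$:
>
> 1. Reset all counts, so that $n_j$ is the number of pulls of $j$ in the current epoch.
> 2. Pull each joint arm of the cover once.
> 3. In each of the next $2^k-1$ rounds:
>    - Independently for each $j$, draw $\theta_j\sim\mathcal N(\hat\mu_j,c/n_j)$ with probability $\epsilon$. Otherwise set $\theta_j=\hat\mu_j$.
>    - Pull $A_t\in\arg\max_a\langle a,\theta\rangle$, breaking ties by a fixed rule, and update the counts.
> 4. Set each $\hat\mu_j$ to the average reward of $j$ in this epoch.

**Lazy Updates.** Within an epoch the variances shrink, but the means stay fixed. The arms pulled in an epoch therefore do not depend on the rewards of that epoch.

**Variable Elimination.** The maximization is the one MATS solves, and variable elimination (Guestrin et al. 2001) applies unchanged. Its cost depends on the induced width of the hypergraph, so we count only the number of maximizations.

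The same routine builds a cover greedily. A uniformly random joint arm contains each local arm with probability at least $K^{-d}$. Hence some joint arm contains a $K^{-d}$ fraction of the uncovered local arms, and we may assume $\tau\le\min\{A_{\rm loc},\lceil K^d\log A_{\rm loc}\rceil\}$.

**Index Groups.** When $T$ is known, a chosen set $E_0\subseteq[\rho]$ of groups may use an index in the style of MOSS (Audibert and Bubeck 2009). Let $\bar\mu_{j,s}$ be the average of the first $s$ rewards of $j$ in the whole run. If $e\in E_0$ and $j\in\mathcal A^e$ has been pulled $n$ times in total, step 3 uses

$$\theta_j=U_j(n):=\min_{1\le s\le n}\Big\{\bar\mu_{j,s}+\big(T/|\mathcal A^e|\big)^{1/4}s^{-3/4}\Big\}.\tag{2}$$

## 4 Finite-Time Frequentist Regret Analysis

### 4.1 Finite-Time Frequentist Regret Bound of Lazy $\epsilon$-MATS

Let $B_T=\tau\Delta_{\max}\log_2(2T)$. This quantity bounds the total cost of pulling the cover.

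**Theorem 4.1.** *Let $c=256/\epsilon^2$. For every hypergraph, every instance and every $T\ge1$, Algorithm 1 satisfies the following.*

1. *If $a^*$ is unique, then*
$$R_T\le\frac{C}{\epsilon^2}\sum_{j\notin a^*}\frac{\rho\log^2(TA_{\rm loc})}{\Delta_j}+2B_T.$$
2. *In all cases,*
$$R_T\le\frac{1600}{\epsilon}\,\Phi\sqrt T+B_T.$$

Part 2 is the main result. For fixed $\epsilon$, its leading term improves even the non-exponential part of (1), by a factor of order at least $\sqrt{\rho\log(TA_{\rm loc})}$. The price is the larger additive term $B_T$.

Part 1 removes the exponential term and one factor of $\rho$ from the gap-dependent bound of Jin et al. (2024). We include it for completeness. Other algorithms have better gap-dependent rates as $T\to\infty$.

**Theorem 4.2.** *Let $c=256/\epsilon^2$ and use (2) on the groups in $E_0$. Then*

$$R_T\le C\sqrt T\Big(\sum_{e\in E_0}\sqrt{|\mathcal A^e|}+\epsilon^{-1}\Phi([\rho]\setminus E_0)\Big)+B_T.$$

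The better of $E_0=\emptyset$ and $E_0=[\rho]$ gives, for $\epsilon=1$, the leading term $C\sqrt{A_{\rm loc}T\min\{\rho,\,m\log K\}}$.

*Remark.* The proof of Theorem 4.1(2) uses the hypergraph only to count joint arms, in Lemma C.3. For any action set $\mathcal X\subseteq\{0,1\}^N$ with independent subgaussian coordinates and $\epsilon=1$, it gives regret $O(\sqrt{NT\log|\mathcal X|}+N\Delta_{\max}\log(2T))$.

### 4.2 Technical Challenges and the Proof Outline

The exponential in (1) arises from waiting for all $\rho$ samples of $a^*$ to be optimistic at once. Our proof never estimates the probability of optimism.

Let $Z$ have independent coordinates, each standard normal with probability $\epsilon$ and zero otherwise. With products of vectors taken coordinatewise, define

$$h(v)=\max_a\langle a,v\rangle,\qquad w(v,\sigma)=\mathbb E_Z\,h(v+\sigma Z)-h(v).$$

The *width* $w(v,\sigma)$ measures how much noise of scale $\sigma$ can mislead a maximization at $v$. We bound the regret by $2I_1+I_2+B_T$. Here $I_1$ is the regret measured with the frozen means, and $I_2$ is the effect of their errors.

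For $I_1$, we cut each epoch into stages of doubling length. Local arms whose counts have quadrupled within a stage have had their scales halved. By convexity, they jointly contribute at most half of the width at the start of the stage, and this contribution telescopes. Pulls of the remaining local arms have total variance $O(cA_{\rm loc})$ per stage.

The same inequality shows that the width is small at the end of the epoch. Since the perturbation dominates the new estimation error in convex order, this controls $I_2$ in the next epoch. Appendix C gives the full proof.

### 4.3 Lower Bounds on the Worst-Case Regret

For a given hypergraph, let $R_T^*$ be the minimax regret over instances with means in $[0,1]$. Both lower bounds use Gaussian rewards of unit variance.

**Theorem 4.3.** *Let $T\ge K^d$, and let $\mathcal S$ be a family of pairwise disjoint nonempty sets of agents. Then*

$$R_T^*\ge\frac18\sum_{S\in\mathcal S}\sqrt{K^{|S|}\deg(S)\,T}.$$

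The proof is a standard change of measure. Special cases appear in work on network interference: Jamshidi et al. (2025) use disjoint groups, and Wang et al. (2026) obtain a sum of square roots of degrees in a linear model.

**Theorem 4.4.** *There is a universal $c_0>0$ with the following property. Let $d\ge2$ and $m\ge dK^2$, and let the groups be all $d$-subsets of $[m]$. For $T\ge A_{\rm loc}^3$,*

$$R_T^*\ge c_0^{\,d}\sqrt{mA_{\rm loc}T\log K}.$$

For one agent, the factor $\sqrt{\log K}$ is a loss of Gaussian Thompson sampling (Agrawal and Goyal 2017) that MOSS avoids. On these hypergraphs no policy avoids it.

**Corollary 4.5.** *Let $T\ge A_{\rm loc}^3$. Subscripts list the parameters on which constants depend.*

1. *On every hypergraph, $R_T^*=\Theta_{K,d}\big(\sqrt T\sum_i\sqrt{\deg(i)}\big)$.*
2. *On the hypergraphs of Theorem 4.4, $R_T^*=\Theta_d\big(\sqrt{mA_{\rm loc}T\log K}\big)$.*
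3. *If all degrees are at most $D$, then $R_T^*=\Theta_{d,D}\big(\sum_e\sqrt{|\mathcal A^e|T}\big)$.*

*Algorithm 1 with fixed $\epsilon$ attains the first two rates. Its variant with $E_0=[\rho]$ attains the third.*

## 5 Conclusion and Future Work

With lazy updates, independent local sampling needs only constant variance inflation. For fixed $K$ and $d$, it is then minimax optimal on every hypergraph.

The exact dependence on $K$ and $d$ remains open for general hypergraphs. It also remains open whether the bound survives when all past rewards are kept. Our results do not cover the original update rule of $\epsilon$-MATS, and we have neither optimized constants nor run experiments.

## A Related Works

Among semi-bandit methods that use one maximization per round, CombUCB1 has regret $O(\sqrt{\rho A_{\rm loc}T\log T})$ (Kveton et al. 2015). For cardinality constraints, Ye et al. (2025) replace $\sqrt{\log T}$ by $\log\rho$. Zhang and Combes (2024) gave the first Thompson sampling bound with polynomial dependence on the dimension. Huang et al. (2026) gave the worst-case bounds in our table, which also allow changing action sets.

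Degenne and Perchet (2016) exploit independence through confidence ellipsoids. The rate $\sqrt{A_{\rm loc}T\log T}\log\rho$ sometimes quoted for that approach omits a term of order $\rho\log\log T$ next to $\log T$. By Theorem 4.3, that rate cannot hold uniformly in $T$. Wagenmaker et al. (2021) already obtain the improvement from $\rho$ to $m\log K$ up to logarithmic factors, some of which a modified version of their algorithm avoids. Their design constraint is a relative of our width $w$. In our analysis, sampling makes the width small without solving a design problem.

For bandits with network interference, Jamshidi et al. (2025) pool groups that have identical agent sets and pay a factor of order $\sqrt{\log(Tm)}$. The parameter $\Phi$ pools arbitrary collections of groups.

Several of our tools come from earlier work:

- Restoring independence by separating samples goes back to Auer (2002). Hu and Hegde (2022) use lazy, forgetful Thompson sampling for privacy, and Desautels et al. (2014) update variances while means are frozen.
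- The convexity of $h$ is central in Abeille and Lazaric (2017). Comparing true and estimated gaps across epochs follows Simchi-Levi and Xu (2022).
- Lemma C.3 is an offset maximal inequality (Liang et al. 2015), and Lemma F.1 is a classical comparison with an explicit constant.
- The gap-dependent proof uses self-bounding (Zimmert and Seldin 2021). The analysis of (2) adapts the decomposition of Bubeck and Liu (2013).
- Theorem 4.4 adapts the truncated second moment method for planted models (see Perry et al. 2020) to adaptive sampling.

## B Table of Notations

| Symbol | Description |
|---|---|
| $\mathcal T$ | the deterministic set of rounds $t\le T$ played in step 3 |
| $\ell$ | the last epoch begun by round $T$ |
| $n_j(t)$ | the count of $j$ in the current epoch, before round $t$ |
| $\sigma_j(t)$ | the sampling scale $\sqrt{c/n_j(t)}$ |
| $\sigma^k$ | the scale vector given by the final counts of epoch $k$ |
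| $\hat\mu^k=\mu+\xi^k$ | the estimate computed at the end of epoch $k$ |
| $W_k$ | $\mathbb E\,w(\mu,\sigma^k/2)$ |
| $\mathbb E_t$ | expectation given the history before round $t$ |

## C Frequentist Regret Analysis of Lazy $\epsilon$-MATS

To prove Theorems 4.1 and 4.2 together, we allow a set $J_0$ of local arms with known means. For $j\in J_0$ the algorithm uses $\theta_j(t)=\mu_j+\beta_j(t)$, where $\beta_j(t)\ge0$ is a fixed function of $A_1,\dots,A_{t-1}$. We set $\sigma_j=\xi_j=0$ on $J_0$ and $\beta_j=0$ off $J_0$. Theorem 4.1 is the case $J_0=\emptyset$.

In a round $t\in\mathcal T$ of epoch $k$,

$$\theta(t)=\hat\mu^{k-1}+\beta(t)+\sigma(t)Z(t),$$

where $Z(t)$ is a fresh copy of $Z$. Epoch $k$ lasts at least $2^k$ rounds, so $2^\ell\le T$. The rounds outside $\mathcal T$ therefore cost at most $B_T$.

We use three lemmas, proved in Appendix D.

**Lemma C.1.** *For $\sigma\ge0$, the width $w(v,\sigma)$ is nonnegative and nondecreasing in each $\sigma_j$. Moreover, $w(v,\alpha\sigma)\le\alpha w(v,\sigma)$ for $\alpha\in[0,1]$.*

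**Lemma C.2.** *For every completed epoch $k$, we have $\mathbb E\xi^k=0$. For $|\alpha|\le4$,*
$$\mathbb E\,h(\mu+\alpha\xi^k)-h(\mu)\le|\alpha|W_k/4.$$

**Lemma C.3.** *Fix $F\subseteq[\rho]$, a vector $\sigma$ and $\lambda>0$. For any random joint arm $a$, possibly depending on $Z$,*
$$\mathbb E\sum_{e\in F}\sigma_{a^e}Z_{a^e}\le\frac{m(F)\log K}{\lambda}+\frac\lambda2\,\mathbb E\sum_{e\in F}\sigma_{a^e}^2.$$

We begin by decomposing the regret. In epoch $k$, write $\xi=\xi^{k-1}$ and $\hat\Delta_a=h(\hat\mu^{k-1})-\langle a,\hat\mu^{k-1}\rangle$. The definition of $h$ gives

$$\hat\Delta_a\ge\Delta_a+\langle a^*,\xi\rangle-\langle a,\xi\rangle,\qquad 2\langle a,\xi\rangle\le h(\mu+2\xi)-h(\mu)+\Delta_a.$$

Hence $\Delta_a\le2\hat\Delta_a+h(\mu+2\xi)-h(\mu)-2\langle a^*,\xi\rangle$ for every $a$. Epoch $k$ contains fewer than $2^k$ rounds of $\mathcal T$, so Lemma C.2 yields

$$R':=\sum_{t\in\mathcal T}\mathbb E\Delta_{A_t}\le2\underbrace{\sum_{t\in\mathcal T}\mathbb E\hat\Delta_{A_t}}_{I_1}+\underbrace{\sum_{k=0}^{\ell-1}2^kW_k}_{I_2}.\tag{3}$$

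### C.1 Bounding Term $I_1$

Fix an epoch $k\ge1$ and put $v=\hat\mu^{k-1}$. Split step 3 into consecutive *stages* $r=0,\dots,k-1$ of length $2^r$.

Call $j$ *slow* in round $t$ if $n_j(t)$ is less than four times its value at the start of the stage. Let $\tilde\sigma(t)$ equal $\sigma(t)$ on slow coordinates and zero elsewhere, and let $\sigma'(t)=\sigma(t)-\tilde\sigma(t)$. Define

$$\gamma_t=\langle A_t,\tilde\sigma(t)Z(t)+\beta(t)\rangle.$$

Let $\Gamma_k$ and $\hat R_k$ be the sums of $\mathbb E\gamma_t$ and $\mathbb E\hat\Delta_{A_t}$ over the rounds of $\mathcal T$ in epoch $k$. Put $\Gamma=\sum_k\Gamma_k$.

Since $\beta(t)\ge0$ and $A_t$ maximizes $\langle a,\theta(t)\rangle$,

$$\begin{aligned}
h(v+\sigma(t)Z(t))-h(v)&\le\langle A_t,\theta(t)\rangle-h(v)\\
&=\gamma_t-\tfrac12\hat\Delta_{A_t}+\tfrac12\big[\langle A_t,v+2\sigma'(t)Z(t)\rangle-h(v)\big].
\end{aligned}$$

The vectors $v$, $\sigma(t)$ and $\sigma'(t)$ are determined before round $t$. Bounding the last inner product by $h$ and taking conditional expectations gives

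$$w(v,\sigma(t))+\tfrac12\mathbb E_t\hat\Delta_{A_t}\le\tfrac12w(v,2\sigma'(t))+\mathbb E_t\gamma_t.\tag{4}$$

Let $\sigma[r]$ be the scale vector at the start of stage $r$, with $\sigma[k]=\sigma^k$. Put $y_0=0$ and $y_r=2^r\,\mathbb E\,w(v,\sigma[r])$ for $r\ge1$.

During stage $r$ we have $\sigma(t)\ge\sigma[r+1]$ and $2\sigma'(t)\le\sigma[r]$. In stage $0$, which has one round, $\sigma'(t)=0$. Summing (4) over a complete stage and using Lemma C.1,

$$\tfrac12y_{r+1}+\tfrac12\sum_{t\in\text{stage }r}\mathbb E\hat\Delta_{A_t}\le\tfrac12y_r+\sum_{t\in\text{stage }r}\mathbb E\gamma_t.$$

For a stage cut short by the horizon, the same inequality holds without the term $y_{r+1}$. Summing over the stages, the $y_r$ telescope:

$$\hat R_k+2^k\,\mathbb E\,w(\hat\mu^{k-1},\sigma^k)\le2\Gamma_k\quad(1\le k<\ell),\qquad \hat R_\ell\le2\Gamma_\ell.\tag{5}$$

In particular, every $\Gamma_k$ is nonnegative and $I_1\le2\Gamma$.

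### C.2 Bounding Term $I_2$

Let $1\le k<\ell$, and let $Z$ be independent of the run. By convexity,

$$h(\mu+\sigma^kZ/2)\le\tfrac12h(\hat\mu^{k-1}+\sigma^kZ)+\tfrac12h(\mu-\xi^{k-1}).$$

Subtracting $h(\mu)$ and taking expectations,

$$W_k\le\tfrac12\mathbb E\,w(\hat\mu^{k-1},\sigma^k)+\tfrac12\mathbb E\big[h(\mu+\xi^{k-1})+h(\mu-\xi^{k-1})-2h(\mu)\big].$$

The first term is at most $2^{-k}\Gamma_k$ by (5). The second is at most $W_{k-1}/4$ by Lemma C.2. Thus

$$2^kW_k\le\Gamma_k+\tfrac12\,2^{k-1}W_{k-1}.$$

Summing gives $I_2\le W_0+\Gamma+I_2/2$, so $I_2\le2\Gamma+2W_0$.

### C.3 Putting Everything Together

Substituting both bounds into (3),

$$R'\le6\Gamma+2W_0.\tag{6}$$

**Worst-Case Regret.** Suppose $J_0$ consists of the local arms of the groups in $E_0$. Let $E=[\rho]\setminus E_0$, and let $\mathcal P$ be a partition attaining $\Phi(E)$.

If $j$ starts a stage with count $n$, its pulls while slow contribute at most $\sum_{i=n}^{4n-1}c/i\le2c$ to the sum of $\tilde\sigma_j(t)^2$. Hence, for each $F\in\mathcal P$,

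$$\sum_{t\in\text{stage }r}\ \sum_{e\in F}\tilde\sigma_{A_t^e}(t)^2\le2cA(F).$$

Apply Lemma C.3 conditionally in each round of the stage, with one deterministic $\lambda$. This gives

$$\mathbb E\sum_{t\in\text{stage }r}\ \sum_{e\in F}\tilde\sigma_{A_t^e}(t)Z_{A_t^e}(t)\le\inf_{\lambda>0}\Big\{\frac{2^rm(F)\log K}\lambda+\lambda cA(F)\Big\}=2\sqrt{2^rc\,m(F)A(F)\log K}.$$

Since $\sum_{k\le\ell}\sum_{r<k}2^{r/2}\le(4+3\sqrt2)2^{\ell/2}\le8.25\sqrt T$,

$$\Gamma\le16.5\,\Phi(E)\sqrt{cT}+\sum_{t\in\mathcal T}\mathbb E\langle A_t,\beta(t)\rangle.$$

Subadditivity of $h$ gives $2W_0\le\mathbb E\,h(\sigma^0Z)$. As $\sigma_j^0\le\sqrt c$, Lemma C.3 shows that for any partition of $E$,

$$2W_0\le\sum_F\sqrt{2c|F|\,m(F)\log K}.\tag{7}$$

For $\mathcal P$ this is at most $\sqrt c\,\Phi(E)$, because $2|F|\le A(F)$. So (6) becomes

$$R'\le100\,\Phi(E)\sqrt{cT}+6\sum_{t\in\mathcal T}\mathbb E\langle A_t,\beta(t)\rangle.\tag{8}$$

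Taking $E_0=\emptyset$ and $\sqrt c=16/\epsilon$ proves Theorem 4.1(2). ∎

**Gap-Dependent Regret.** Let $J_0=\emptyset$ and $\Lambda=\sqrt{2\log(TA_{\rm loc})}>1$. Then $\mathbb E(Z_j-\Lambda)_+\le1/(TA_{\rm loc})$.

Let $p_j(t)$ be the conditional probability that $j\in A_t$. Use $\pm Z_j\le\Lambda+(\pm Z_j-\Lambda)_+$ on this event and on its complement. Since $Z_j$ is symmetric,

$$\mathbb E_t\big[Z_j(t)\mathbf 1\{j\in A_t\}\big]\le\Lambda\min\{p_j(t),1-p_j(t)\}+\frac1{TA_{\rm loc}}.$$

Therefore

$$\Gamma\le\sqrt c+\Lambda\sqrt c\sum_jY_j,\qquad Y_j:=\mathbb E\sum_{t\in\mathcal T}\frac{\min\{p_j(t),1-p_j(t)\}}{\sqrt{n_j(t)}}.$$

Let $N_j$ be the expected number of pulls of $j$ in $\mathcal T$. These rounds lie in at most $\ell$ epochs. Bounding the minimum by $p_j(t)$, the Cauchy–Schwarz and Jensen inequalities give $Y_j\le2\sqrt{\ell N_j}$.

For $j=(a^*)^e$ we use a different bound. Let $\bar N=\sum_{j'\in\mathcal A^e\setminus\{j\}}N_{j'}$. For any $M>0$, the rounds with $n_j(t)\le M$ contribute at most $2\ell\sqrt M$ to $Y_j$, and the others contribute at most $\bar N/\sqrt M$. Optimizing over $M$ gives $Y_j\le3\sqrt{\ell\bar N}$. Altogether,

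$$\sum_jY_j\le5\sum_{j\notin a^*}\sqrt{\ell N_j}.$$

Put $\mathcal H=\sum_{j\notin a^*}1/\Delta_j$. Since $\sum_j\Delta_jN_j\le\rho R'$, Cauchy–Schwarz gives $\sum_{j\notin a^*}\sqrt{N_j}\le\sqrt{\rho\mathcal HR'}$. The partition into single groups in (7) gives $2W_0\le\sqrt c\,\rho\Lambda$. By (6),

$$R'\le30\Lambda\sqrt{c\ell\rho\mathcal HR'}+7\sqrt c\,\rho\Lambda,\qquad\text{so}\qquad R'\le900\,c\Lambda^2\ell\rho\mathcal H+14\sqrt c\,\rho\Lambda.$$

Finally, $\mathcal H\ge\rho/\Delta_{\max}$ implies $14\sqrt c\,\rho\Lambda\le\Delta_{\max}+49c\Lambda^2\rho\mathcal H$. Together with $\ell\le\log_2T$ and $\Delta_{\max}\le B_T$, this proves Theorem 4.1(1). ∎

**Index Groups.** Draw the infinite reward sequence of each local arm in advance. Let $J_0$ be the local arms of the groups in $E_0$. Set $\nu_j=\inf_nU_j(n)$ on $J_0$ and $\nu_j=\mu_j$ elsewhere. By the strong law of large numbers, $\nu$ is finite and $\nu\le\mu$ almost surely. For $j\in J_0$, put $\beta_j(t)=\theta_j(t)-\nu_j\ge0$.

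**Lemma C.4.** *For $e\in E_0$ and $j\in\mathcal A^e$, both $T\,\mathbb E(\mu_j-\nu_j)$ and $\sum_{t\in\mathcal T}\mathbb E\beta_{A_t^e}(t)$ are at most $C\sqrt{|\mathcal A^e|T}$.*

Condition on the reward sequences of $J_0$. Then $\nu$ is fixed, $\beta(t)$ is a fixed function of the past joint arms, and the other rewards keep their joint law. So (8) applies with mean vector $\nu$, and it bounds the conditional expectation of $\sum_{t\in\mathcal T}(h(\nu)-\langle A_t,\nu\rangle)$. Since $\nu\le\mu$,

$$\Delta_{A_t}\le h(\nu)-\langle A_t,\nu\rangle+\langle a^*,\mu-\nu\rangle.$$

Taking expectations, applying Lemma C.4 and adding $B_T$ proves Theorem 4.2. ∎

## D Proof of Supporting Lemmas

We write $\preceq$ for the convex order, whose properties are collected in Appendix F.

### D.1 Proof of Lemma 2.1

The first bound uses a single block. The second uses one block per group and Cauchy–Schwarz.

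For the third, let $F_r$ consist of the groups whose least agent degree lies in $[2^r,2^{r+1})$. Let $m_r$ count the agents of degree at least $2^r$. Then $m(F_r)\le m_r$. Charging each group to an agent of least degree gives $|F_r|\le2^{r+1}m_r$. Hence

$$\Phi\le\sqrt{2K^d\log K}\sum_r2^{r/2}m_r\le\frac{\sqrt{2K^d\log K}}{1-2^{-1/2}}\sum_i\sqrt{\deg(i)},$$

and $\sqrt2/(1-2^{-1/2})<5$. ∎

### D.2 Proof of Lemma C.1

Nonnegativity is Jensen's inequality. Monotonicity follows from $\alpha Z_j\preceq Z_j$ for $\alpha\in[0,1]$. The last claim follows from $h(v+\alpha\sigma Z)\le\alpha h(v+\sigma Z)+(1-\alpha)h(v)$. ∎

### D.3 Proof of Lemma C.2

Condition on the history before epoch $k$ and on all vectors $Z(t)$ of epoch $k$. This determines every joint arm pulled in the epoch, and it is independent of the epoch's reward noise.

For $j\notin J_0$, the errors $\xi_j^k$ are thus conditionally independent and centered. With $n_j$ the final count, $\sqrt{n_j}\,\xi_j^k$ is 1-subgaussian.

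Let $g$ be standard normal. Jensen's inequality over the exploration coin gives $\epsilon g\preceq Z_j$. By Lemma F.1 and $\sqrt c=16/\epsilon$,

$$\pm\xi_j^k\preceq\frac{2g}{\sqrt{n_j}}\preceq\frac{2Z_j}{\epsilon\sqrt{n_j}}=\frac{\sigma_j^kZ_j}8.$$

The conditional mean of $h(\mu+\alpha\xi^k)-h(\mu)$ is therefore at most $w(\mu,|\alpha|\sigma^k/8)$. By Lemma C.1, this is at most $\frac{|\alpha|}4w(\mu,\sigma^k/2)$. ∎

### D.4 Proof of Lemma C.3

For a joint arm $b$, let $X_b=\sum_{e\in F}(\sigma_{b^e}Z_{b^e}-\lambda\sigma_{b^e}^2/2)$. The $Z_j$ are independent and 1-subgaussian, so $\mathbb E\exp(\lambda X_b)\le1$. There are at most $K^{m(F)}$ distinct variables $X_b$. By Jensen's inequality,

$$\mathbb EX_a\le\mathbb E\max_bX_b\le\lambda^{-1}m(F)\log K.\qquad∎$$

### D.5 Proof of Lemma C.4

Put $M=T/|\mathcal A^e|$, $b(s)=M^{1/4}s^{-3/4}$ and $V_{j,n}=\sup_{s\ge n}|\bar\mu_{j,s}-\mu_j|$. Lemma F.2 and the inequality $(V-x)_+\le V^4/x^3$ give, for $x>0$,

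$$\mathbb EV_{j,n}\le\frac2{\sqrt n},\qquad \mathbb E(V_{j,n}-x)_+\le\frac{16}{n^2x^3}.\tag{9}$$

For the first claim, note that $\mu_j-\nu_j\le\sup_s(V_{j,s}-b(s))_+$. Treat $s\ge M$ as one range, and split the smaller $s$ into ranges $[2^r,2^{r+1})$. Then

$$\mathbb E(\mu_j-\nu_j)\le\frac2{\sqrt M}+\sum_{r\ge0:\,2^r<M}\frac{16}{4^r\,b(2^{r+1})^3}\le\frac2{\sqrt M}+\frac C{M^{3/4}}\sum_{r\ge0:\,2^r<M}2^{r/4}\le\frac{C}{\sqrt M}.$$

For the second claim, we have $\nu_j\ge\min\{U_j(n),\mu_j-V_{j,n}\}$ and $U_j(n)\le\mu_j+V_{j,n}+b(n)$. Hence

$$U_j(n)-\nu_j\le b(n)+2M^{-1/2}+2(V_{j,n}-M^{-1/2})_+.$$

Sum this over the pulls of group $e$ in $\mathcal T$. Each pair $(j,n)$ occurs at most once. Let $T_j$ be the total number of pulls of $j$, so that $\sum_{j\in\mathcal A^e}T_j=T$.

- The first terms sum to at most $4M^{1/4}\sum_jT_j^{1/4}\le4|\mathcal A^e|\sqrt M$.
- The second terms sum to at most $2T/\sqrt M$.
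- By (9), the third terms have expected sum at most $2|\mathcal A^e|\sum_n\min\{2n^{-1/2},16M^{3/2}n^{-2}\}\le C|\mathcal A^e|\sqrt M$.

Both claims follow from $T/\sqrt M=|\mathcal A^e|\sqrt M=\sqrt{|\mathcal A^e|T}$. ∎

## E Proof of the Lower Bounds

### E.1 Proof of Theorem 4.3

Discard the sets with $\deg(S)=0$. Put $K_S=K^{|S|}$ and $\delta_S=\frac12\sqrt{K_S/(\deg(S)T)}$. For $x\in[K]^m$, define

$$\mu_{a^e}=\sum_{S\in\mathcal S:\,S\subseteq G_e}\delta_S\,\mathbf 1\{a|_S=x|_S\}.$$

If a group contains $p\ge1$ sets of $\mathcal S$, each has size at most $d-p+1$. Its means are then at most $\frac p2\,2^{-(p-1)/2}\sqrt{K^d/T}\le1$.

Let $T_S$ count the rounds with $A_t|_S=x|_S$. The regret on instance $x$ is $\sum_S\deg(S)\delta_S(T-\mathbb E_xT_S)$.

Fix $S$, and let $P'$ be the law of the run when the terms for $S$ are deleted from the means. It does not depend on $x|_S$, so $\mathbb E'T_S$ averages to $T/K_S$ over uniform $x$. The chain rule gives

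$$\mathrm{KL}(P'\|P_x)=\tfrac12\deg(S)\,\delta_S^2\,\mathbb E'T_S.$$

By the Pinsker and Jensen inequalities, the average of $\mathbb E_xT_S$ is at most

$$\frac T{K_S}+T\sqrt{\frac{\deg(S)\delta_S^2T}{4K_S}}\le\frac{3T}4.$$

The average regret is thus at least $\sum_S\deg(S)\delta_ST/4$, which is the stated bound. ∎

### E.2 Proof of Theorem 4.4

Let $L=\exp(6)$ and $H=m\log K$. Note that $H\le\binom m2\le\rho$.

If $K<2^{12}L$, Theorem 4.3 with singletons gives $R_T^*\ge\frac18\sqrt{Kd\rho mT}$, which implies the claim. So assume $K\ge2^{12}L$, and set

$$\omega^2=\frac{2^{-23}(K/L)^d}T,\qquad \eta=\frac{4H}\rho,\qquad \kappa=\omega\sqrt\eta.$$

Then $\omega^2T\ge1$. Draw $x$ uniformly from $[K]^m$, draw independent standard normals $g_j$, and let

$$\mu_j=\tfrac12+\omega g_j+\kappa\,\mathbf 1\{j\in x\}.$$

The terms $\omega g_j$ limit what one local arm can reveal about $x$, however often it is pulled.

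Fix a policy. Let $P_x$ be the law of the history given $x$, with $g$ integrated out. Let $P_0$ be the corresponding law with $\kappa=0$.

**Step 1: Likelihood ratios.** Suppose $j$ has been pulled $n$ times, with rewards summing to $n/2+y$. Under $P_x$, its next reward is normal with

$$\text{mean }\ \frac12+\frac{\omega^2y+\kappa\mathbf 1\{j\in x\}}{1+n\omega^2},\qquad\text{variance }\ \frac{1+(n+1)\omega^2}{1+n\omega^2}.$$

The rewards within a round are conditionally independent. Standardize each reward by its conditional mean and variance under $P_0$. The result $\zeta$ is standard normal under $P_0$. Under $P_x$ it has unit variance and drift $\psi_n\mathbf 1\{j\in x\}$, where

$$\psi_n=\frac\kappa{\sqrt{(1+n\omega^2)(1+(n+1)\omega^2)}},\qquad q(N):=\sum_{n=0}^{N-1}\psi_n^2=\frac{\kappa^2N}{1+N\omega^2}\le\min\{\eta,\kappa^2N\}.$$

Let $T_j(t)$ count the pulls of $j$ in rounds $1,\dots,t$, and let $Q_x(t)=\sum_{j\in x}q(T_j(t))$. This is nondecreasing in $t$ and is determined before the rewards of round $t$ are drawn.

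Define $\tilde P_x$ by applying the drifts only in rounds with $Q_x(t)\le H/64$. The laws $P_x$ and $\tilde P_x$ agree on the event $\mathcal G_x=\{Q_x(T)\le H/64\}$.

Write $\psi^x$ for the drift that $\tilde P_x$ applies to a given reward. With sums taken over all rewards,

$$\mathcal L_x:=\frac{d\tilde P_x}{dP_0}=\exp\sum\big(\psi^x\zeta-\tfrac12(\psi^x)^2\big).$$

The product $\mathcal L_x\mathcal L_{x'}$ equals the likelihood ratio for the drifts $\psi^x+\psi^{x'}$, multiplied by $\exp\sum\psi^x\psi^{x'}$.

Suppose $x$ and $x'$ agree on exactly $z=\alpha m$ agents. They share $\binom zd\le\rho\alpha^d$ local arms, so $\sum\psi^x\psi^{x'}\le\min\{H/64,\eta\rho\alpha^d\}$ on every history. Therefore

$$\mathbb E_0[\mathcal L_x\mathcal L_{x'}]\le\exp\big(H\min\{1/64,\,4\alpha^2\}\big).\tag{10}$$

**Step 2: The posterior stays spread out.** Let $\mathcal B$ be the set of pairs $(x,x')$ with $\alpha\ge L/K$. For these pairs $\log(\alpha K)\ge6$. The exponent in (10), divided by $z$, equals $\min\{1/(64\alpha),4\alpha\}\log K$.

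- If $\alpha\ge K^{-1/2}$, this is at most $\frac14\log K\le\frac12\log(\alpha K)$.
- If $\alpha<K^{-1/2}$, it is at most $4K^{-1/2}\log K\le4$.

In both cases it is at most $\log(\alpha K)-2$. Two independent uniform joint arms agree on exactly $z$ agents with probability at most $\binom mzK^{-z}\le\exp(z-z\log(\alpha K))$. Using $m\ge dK^2$,

$$K^{-2m}\sum_{(x,x')\in\mathcal B}\mathbb E_0[\mathcal L_x\mathcal L_{x'}]\le\sum_{z\ge Lm/K}\exp(-z)\le2\exp(-LdK)\le K^{-2d}.$$

Let $\tilde{\mathbb E}$ refer to uniform $x$ and a history drawn from $\tilde P_x$. Put $\bar{\mathcal L}=K^{-m}\sum_x\mathcal L_x$. The posterior of $x$ in this model is $\pi(x)=K^{-m}\mathcal L_x/\bar{\mathcal L}$. By Cauchy–Schwarz and $\pi^{\otimes2}(\mathcal B)\le1$,

$$\tilde{\mathbb E}\,\pi^{\otimes2}(\mathcal B)=\mathbb E_0\big[\bar{\mathcal L}\,\pi^{\otimes2}(\mathcal B)\big]\le\Big(\mathbb E_0\big[\bar{\mathcal L}^2\pi^{\otimes2}(\mathcal B)\big]\Big)^{1/2}\le K^{-d}.$$

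Let $\pi_j=\pi\{x:j\in x\}$. The sum $\sum_j\pi_j^2$ is the expected number of local arms shared by two independent posterior samples. Hence

$$\tilde{\mathbb E}\sum_j\pi_j^2\le\rho(L/K)^d+\rho K^{-d}\le2\rho(L/K)^d.\tag{11}$$

**Step 3: The planted arms are rarely pulled.** We have $q(N)^2\le\eta^2\omega^2N$ and $\sum_jT_j(T)=\rho T$. By (11) and Cauchy–Schwarz,

$$\tilde{\mathbb E}\,Q_x(T)=\tilde{\mathbb E}\sum_j\pi_j\,q(T_j(T))\le\sqrt{2\rho(L/K)^d\cdot\eta^2\omega^2\rho T}=\frac H{512}.$$

By Markov's inequality, $\mathcal G_x$ has probability at least $7/8$, averaged over $x$. The same holds in the original model, since $P_x(\mathcal G_x)=\tilde P_x(\mathcal G_x)$.

Concavity of $q$ and $\omega^2T\ge1$ give $q(N)\ge Nq(T)/T\ge N\eta/(2T)$ for $N\le T$. So on $\mathcal G_x$,

$$\sum_{j\in x}T_j(T)\le\rho T/128.$$

**Step 4: Regret.** Let $\mathcal R=\sum_t\Delta_{A_t}$. Comparing with the joint arm $x$,

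$$\mathcal R\ge\kappa\Big(\rho T-\sum_{j\in x}T_j(T)\Big)+\omega T\big(\langle x,g\rangle-h(g)\big).$$

The first term is always nonnegative. We also have $\kappa\rho=2\omega\sqrt{\rho H}$, $\mathbb E\langle x,g\rangle=0$ and $\mathbb E\,h(g)\le\sqrt{2\rho H}$. Therefore

$$\mathbb E\mathcal R\ge\Big(2\cdot\frac78\cdot\frac{127}{128}-\sqrt2\Big)\omega T\sqrt{\rho H}\ge0.3\,\omega T\sqrt{\rho H}.$$

It remains to keep the means in $[0,1]$. From $T\ge A_{\rm loc}^3$ we get $\omega\le2^{-11}/(\sqrt\rho\,A_{\rm loc})$, and so $\kappa\le2\omega\le1/4$. All means thus lie in $[0,1]$ unless $\|g\|_\infty>1/(4\omega)$. On that exceptional event,

$$\mathcal R\le4\rho T\omega\|g\|_\infty\le16\rho T\omega^2\|g\|_2^2.$$

Its contribution to $\mathbb E\mathcal R$ is at most $16\rho T\omega^2A_{\rm loc}\le0.01\,\omega T\sqrt{\rho H}$. Hence some instance with means in $[0,1]$ has regret at least

$$\tfrac14\,\omega T\sqrt{\rho H}\ge2^{-14}L^{-d/2}\sqrt{mA_{\rm loc}T\log K}.\qquad∎$$

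### E.3 Proof of Corollary 4.5

We have $\Delta_{\max}\le\rho$, and $T\ge A_{\rm loc}^3$ implies $A_{\rm loc}\log^2(2T)\le C\sqrt T$. In parts 1 and 2, $\rho\tau=O(A_{\rm loc}\log A_{\rm loc})$, so $B_T=O(\sqrt T)$. In part 3, $\tau\le A_{\rm loc}$ gives $B_T=O(\rho\sqrt T)$. The upper bounds now follow from Theorems 4.1 and 4.2 and Lemma 2.1.

The lower bound in part 1 is Theorem 4.3 with singletons, and that in part 2 is Theorem 4.4. For part 3, repeatedly select a largest remaining group and remove all groups that meet it. Each selection removes at most $dD$ groups, none larger than itself. Theorem 4.3 for the selected groups gives $R_T^*\ge(8dD)^{-1}\sum_e\sqrt{|\mathcal A^e|T}$. ∎

## F Auxiliary Lemmas

For centered real random variables, write $X\preceq Y$ if $\mathbb Ef(X)\le\mathbb Ef(Y)$ for every convex $f$. We use three standard facts (Shaked and Shanthikumar 2007).

- $X\preceq Y$ holds if and only if $\mathbb E(X-x)_+\le\mathbb E(Y-x)_+$ for all real $x$.
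- $\alpha X\preceq X$ for $\alpha\in[0,1]$.
- If two vectors each have independent coordinates and $X_j\preceq Y_j$ for all $j$, then $\mathbb Ef(X)\le\mathbb Ef(Y)$ for convex $f$.

**Lemma F.1.** *If $X$ is centered and 1-subgaussian, and $g$ is standard normal, then $X\preceq2g$.*

*Proof.* Since $\mathbb E(X-x)_+=-x+\mathbb E(-X+x)_+$ and $-X$ is also 1-subgaussian, it suffices to treat $x\ge0$. From $(v+x/2)^2\le\frac43v^2+x^2$,

$$\mathbb E(2g-x)_+=\frac2{\sqrt{2\pi}}\int_0^\infty v\exp\Big(-\frac{(v+x/2)^2}2\Big)dv\ge\frac{3\exp(-x^2/2)}{2\sqrt{2\pi}}\ge0.59\exp(-x^2/2).$$

For $x\le1/2$, we have $\mathbb E(X-x)_+\le\frac12\mathbb E|X|\le\frac12\le0.59\exp(-1/8)$.

For $x>1/2$, apply $y_+\le\lambda^{-1}\exp(\lambda y-1)$ with $\lambda=1+x$. This gives

$$\mathbb E(X-x)_+\le\frac{\exp(-1/2)}{1+x}\exp(-x^2/2)\le0.59\exp(-x^2/2).\qquad∎$$

**Lemma F.2.** *Let $S_s$ be the partial sums of independent centered 1-subgaussian variables, and let $V_n=\sup_{s\ge n}|S_s|/s$. Then $\mathbb EV_n^4\le16/n^2$.*

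*Proof.* Ville's inequality for the supermartingales $\exp(\pm xS_s-sx^2/2)$ gives $\mathbb P(V_n>x)\le2\exp(-nx^2/2)$. Integrating against $4x^3\,dx$ gives the claim. ∎
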